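# A Direct Convergence Proof of Nonconvex ADMM for Rigid Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares registration of several point sets leads to a semidefinite program with a rank constraint, which can be solved by a nonconvex form of the alternating direction method of multipliers (ADMM). Singh and Chaudhury proved that, at low noise, this iteration converges to the global optimum from an explicit neighborhood. Their proof matches the iterates with those of a convex ADMM and then invokes the convergence theorem for the latter. We give a short, self-contained proof that uses neither the convex algorithm nor strong duality. It rests on one inequality, valid at every step of the nonconvex iteration. The same argument tolerates more noise. It also gives convergence from every initialization once the penalty parameter is below an explicit threshold, which is sharp.

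**Keywords:** Rigid registration · Rank constraint · Nonconvex ADMM · Convergence

## 1 Introduction

A sensor network is often localized in small overlapping pieces, and a solid object is often scanned from several viewpoints. Each piece, or patch, then comes in its own coordinate system. Rigid registration is the task of moving all the patches into a common frame by orthogonal transforms and translations [7]. This paper gives a simpler proof of the main convergence theorem of Singh and Chaudhury [14] for an algorithm that performs this task.

### 1.1 Problem Statement

We write $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$, and use $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The space of real symmetric $Md\times Md$ matrices is $\mathbb S^{Md}$. A matrix $X$ in this space has $d\times d$ blocks $[X]_{ij}$ and eigenvalues $\lambda_1(X)\le\dots\le\lambda_{Md}(X)$.

Suppose there are $M\ge2$ patches $\mathcal P_1,\dots,\mathcal P_M$, and point $j$ has measured coordinates $x_{j,i}\in\mathbb R^d$ in patch $i$. The least-squares estimator minimizes
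$$
\sum_{i=1}^M\sum_{j\in\mathcal P_i}\|z_j-O_ix_{j,i}-t_i\|^2
$$
over positions $z_j$, translations $t_i$ and orthogonal matrices $O_i$. Eliminating the $z_j$ and $t_i$ leaves the cost $\langle C,O^\top O\rangle$, where $O=(O_1\cdots O_M)$ and $C\in\mathbb S^{Md}$ depends on the data [7]. With
$$
\Omega=\{X\in\mathbb S^{Md}:X\succeq0,\ \mathrm{rank}\,X\le d\},\qquad
\Theta=\{X\in\mathbb S^{Md}:[X]_{ii}=I_d\text{ for all }i\},
$$
the problem becomes
$$
\min_{G\in\Omega\cap\Theta}\ \langle C,G\rangle. \tag{REG-SDP}
$$

Let $G_0\in\Omega\cap\Theta$ be the Gram matrix of the true orthogonal transforms. Exact measurements give a data matrix $C_0\succeq0$ with $C_0G_0=0$. As in [14], we assume throughout that $C_0$ has nullity $d$. We put
$$
\lambda=\lambda_{d+1}(C_0)>0,\qquad W=C-C_0.
$$

### 1.2 Algorithm

Fix $\rho>0$ and $H^0,\Lambda^0\in\mathbb S^{Md}$. The iteration studied in [14], which comes from work on multiview registration (see [1]), is
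$$
\begin{aligned}
G^{k+1}&=\Pi_\Omega(A^k),\qquad A^k=H^k-\rho^{-1}(C+\Lambda^k),\\
H^{k+1}&=\Pi_\Theta(G^{k+1}+\rho^{-1}\Lambda^k),\\
\Lambda^{k+1}&=\Lambda^k+\rho\,(G^{k+1}-H^{k+1}).
\end{aligned}\tag{REG-ADMM}
$$
The projection $\Pi_\Theta$ overwrites each diagonal block with $I_d$. If $A$ has eigenvalues $\mu_1\ge\dots\ge\mu_{Md}$ and corresponding orthonormal eigenvectors $u_i$, then
$$
\Pi_\Omega(A)=\sum_{i=1}^d\max(\mu_i,0)\,u_iu_i^\top. \tag{1}
$$
Ties may be broken arbitrarily at each step.

### 1.3 Convex Relaxation of REG-SDP

Without the rank bound, the problem is
$$
\min_{G\succeq0,\ G\in\Theta}\ \langle C,G\rangle. \tag{C-SDP}
$$
The dual variable of a minimizer $G^*$ is the block diagonal matrix $\Lambda^*\in\mathbb S^{Md}$ for which $S^*=C+\Lambda^*$ satisfies $S^*\succeq0$ and $S^*G^*=0$. Put $\sigma=\lambda_{d+1}(S^*)$.

The main theorem of Singh and Chaudhury [14, Theorem 3] is the following. Suppose that
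$$
\|W\|<\eta=\frac{\lambda}{1+M\sqrt d+2M\|C_0\|/\lambda}. \tag{2}
$$
Then $G^*$ has rank $d$, and $(H^k,\Lambda^k)\to(G^*,\Lambda^*)$ whenever
$$
\|H^0-G^*\|^2+\rho^{-2}\|\Lambda^0-\Lambda^*\|^2\le\rho^{-2}\sigma^2. \tag{3}
$$

### 1.4 An Example

Some condition on $\rho$ or on the initialization is needed even without noise. Let $M$ be even, and let every patch consist of the standard basis vectors of $\mathbb R^d$ and their negatives, in the same coordinates. The reduced cost is $2\sum_i\|O_i-\bar O\|^2$, where $\bar O$ is the mean of the $O_i$. Thus all blocks of $G_0$ equal $I_d$, and
$$
C=C_0=2(I-G_0/M),\qquad \sigma=\lambda=2.
$$

Take $\Lambda^0=-2I$, and let $H^0$ be the Gram matrix of $(I_d,-I_d,\dots,I_d,-I_d)$. Then $H^0G_0=0$ and $A^0=H^0+(2/\rho)\,G_0/M$. The nonzero eigenvalues of these two summands are $M$ and $2/\rho$ respectively. If $\rho>2/M=\sigma/M$, it follows that $G^1=H^0$, and the iteration never moves. Its cost stays at $2Md$, while the optimal cost is $0$.

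### 1.5 Contribution

We analyze REG-ADMM directly and obtain the following results.

1. We prove the theorem of Section 1.3 in full, including tightness of the relaxation, and with a larger noise threshold (Theorems 1 and 2). The only outside result used, beyond basic linear algebra and compactness, is Weyl's inequality.
2. The same proof shows that (3) can be dropped if $\rho<\sigma/M$ (Theorem 2). By Section 1.4, this threshold cannot be raised in general.
3. We recover the result of [14] for clean data, and give a range of $\rho$ that works for all initializations at once (Theorem 3).

### 1.6 Related Work

The only earlier proof that we know is the one in [14]. It obtains $\Lambda^*$ from semidefinite duality and proves tightness through a stability bound for C-SDP. It then finds a ball on which $\Pi_\Omega$ agrees with projection onto the positive semidefinite cone. A saddle-point argument keeps the convex ADMM in that ball, and convergence is imported from [13]. Grussler and Giselsson [8] had used a similar comparison with a convex iteration for other rank-constrained problems.

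Here Lemma 1 and a short limit argument replace the comparison, the saddle-point argument and the imported theorem. They also cover every initialization allowed by (3). The passage from (3) to the open ball in [14] is justified when (3) is strict, $H^0\in\Theta$ and $\Lambda^0$ is block diagonal. We need none of these restrictions.

Several ingredients are known. Our measure of error is the usual Lyapunov function of convex ADMM [6]. Building a dual certificate at a minimizer of the nonconvex problem follows Bandeira, Boumal and Singer [2]; see [10, 12] for tightness results in orthogonal synchronization. Theorem 1 combines that idea with the perturbation argument of [14], and (6) is the rank-$d$ case of their stability estimate. Barber and Ha [3] control the nonconvexity of a rank projection through the ratio of the first discarded singular value to the last retained one; see also [11]. Lemma 1 is in the same spirit, and offsets this loss against the spectral gap of $S^*$.

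General results on nonconvex ADMM, such as [9, 15], give stationarity for large $\rho$ under smoothness assumptions, while [4] assumes restricted strong convexity. We use none of them.

### 1.7 Organization

Section 2 contains the theorems and their proofs, and Section 3 concludes. Two short computations are carried out in the Appendix.

## 2 Convergence Analysis

After the preliminaries in Section 2.1, we construct $(G^*,\Lambda^*)$ in Section 2.2 and prove convergence to it in Section 2.3.

### 2.1 Notations and Preliminaries

By a *projector* we always mean an orthogonal projection matrix of rank $d$ in $\mathbb S^{Md}$. We use two standard facts.

1. If $X,Y\succeq0$, then $\langle X,Y\rangle\ge0$, with equality only if $XY=0$.
2. (Weyl's inequality [5]) For $X,E\in\mathbb S^{Md}$ and every $i$,
$$
\lambda_i(X)+\lambda_1(E)\le\lambda_i(X+E)\le\lambda_i(X)+\lambda_{Md}(E).
$$

The following observations are verified in the Appendix.

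**Proposition 1.**

(a) *The set $\Omega\cap\Theta$ consists of the matrices $G=O^\top O$, where $O=(O_1\cdots O_M)$ has orthogonal blocks. For these, $OO^\top=MI_d$ and $G/M$ is a projector.*

(b) *Projectors $P,Q$ satisfy $\langle P,I-Q\rangle=\langle Q,I-P\rangle=\frac12\|P-Q\|^2$.*

### 2.2 Existence of Low Noise Regime: Tightness of C-SDP

Define
$$
\eta_1=\frac{\lambda}{1+\sqrt M+\sqrt{2M\|C_0\|_2/\lambda}}. \tag{4}
$$
Since $\lambda\le\|C_0\|_2\le\|C_0\|$, we have $\eta_1>\eta$.

**Theorem 1.** *Suppose $\|W\|<\eta_1$. Then C-SDP has a unique minimizer $G^*$, and $P=G^*/M$ is a projector. Exactly one block diagonal $\Lambda^*\in\mathbb S^{Md}$ satisfies $(C+\Lambda^*)G^*=0$. For $S^*=C+\Lambda^*$ and $\sigma=\lambda_{d+1}(S^*)$,*
$$
S^*\succeq\sigma(I-P),\qquad \sigma\ge\lambda\,(1-\|W\|/\eta_1)>0. \tag{5}
$$

*Proof.* Let $G^*=O^\top O$ minimize the cost on the compact set $\Omega\cap\Theta$. Replace $O_i$ by $O_i\exp(tK)$, with $K$ skew-symmetric, and differentiate at $t=0$. This shows that $O_i^\top(OC)_i$ is symmetric, where $(OC)_i$ is the $i$-th block of $OC$. Let $\Lambda^*$ be block diagonal with blocks $-O_i^\top(OC)_i$. Then $O\Lambda^*=-OC$, so $S^*G^*=0$. The diagonal blocks of this last equation read $[\Lambda^*]_{ii}=-[CG^*]_{ii}$, so it determines $\Lambda^*$.

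Put $w=\|W\|$ and $P_0=G_0/M$. We have $C_0\succeq\lambda(I-P_0)$ and, by minimality, $\langle C,P\rangle\le\langle C,P_0\rangle=\langle W,P_0\rangle$. Proposition 1(b) gives
$$
\tfrac{\lambda}{2}\|P-P_0\|^2\le\langle C_0,P\rangle\le\langle W,P_0-P\rangle\le w\|P-P_0\|. \tag{6}
$$
Hence $\|P-P_0\|\le2w/\lambda$ and $\langle C_0,P\rangle\le2w^2/\lambda$. Since $\|OC_0\|^2=M\langle C_0^2,P\rangle\le M\|C_0\|_2\langle C_0,P\rangle$, we get
$$
\|\Lambda^*\|=\|OC\|\le\|OW\|+\|OC_0\|\le w\Big(\sqrt M+\sqrt{2M\|C_0\|_2/\lambda}\Big).
$$
Weyl's inequality, applied to $S^*=C_0+(W+\Lambda^*)$, now gives the bound on $\sigma$ in (5). So $S^*$ has at most $d$ nonpositive eigenvalues. It vanishes on the $d$-dimensional range of $P$, and therefore $S^*\succeq\sigma(I-P)$.

Finally, any $G$ feasible for C-SDP has the same diagonal blocks as $G^*$, so
$$
\langle C,G-G^*\rangle=\langle S^*,G\rangle\ge\sigma\langle I-P,G\rangle\ge0.
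$$
If the left side is zero, then $G=PGP$, so $G=O^\top ZO$ for some $d\times d$ matrix $Z$. The condition $[G]_{11}=I_d$ forces $Z=I_d$, that is, $G=G^*$. ∎

### 2.3 Convergence in Low Noise Regime

Assume $\|W\|<\eta_1$, and keep the notation of Theorem 1. Put
$$
T=S^*/\rho,\qquad \tau=\sigma/\rho,\qquad e_k=\|H^k-G^*\|^2+\rho^{-2}\|\Lambda^k-\Lambda^*\|^2.
$$
From the eigenpairs of $A^k$ used in (1), define
$$
Q_k=\sum_{i=1}^du_iu_i^\top,\qquad \alpha_k=\max(\mu_d,0),\qquad \beta_k=\mu_{d+1}.
$$
Thus $\alpha_k$ is the $d$-th largest eigenvalue of $G^{k+1}$, and $\beta_k\le\alpha_k$. In the eigenbasis of $A^k$, one sees that
$$
G^{k+1}\succeq\alpha_kQ_k,\qquad A^k-G^{k+1}\preceq\beta_k(I-Q_k),\qquad (A^k-G^{k+1})G^{k+1}=0. \tag{7}
$$
These relations and the expansion of a square give the following inequality. The computation is in the Appendix.

**Lemma 1.** *For every initialization and every $k\ge0$,*
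$$
e_k-e_{k+1}\ge\|G^{k+1}-H^k\|^2+(\tau\alpha_k-M\beta_k)\,\|Q_k-P\|^2. \tag{8}
$$

We now come to the main result. Since $\eta<\eta_1$, it contains [14, Theorem 3].

**Theorem 2.** *Suppose $\|W\|<\eta_1$, and let $H^0,\Lambda^0\in\mathbb S^{Md}$. If (3) holds, or if $\rho<\sigma/M$, then the iterates of REG-ADMM satisfy*
$$
G^k\to G^*,\qquad H^k\to G^*,\qquad \Lambda^k\to\Lambda^*.
$$

*Proof.* We first show that the coefficient $c_k=\tau\alpha_k-M\beta_k$ in (8) is nonnegative. If $\rho<\sigma/M$, that is, $\tau>M$, then $c_k\ge(\tau-M)\alpha_k\ge0$.

Otherwise $\tau\le M$, and (3) says that $e_0\le\tau^2$. Suppose $e_k\le\tau^2$, and write
$$
A^k=(MP-T)+E,\qquad E=(H^k-G^*)-\rho^{-1}(\Lambda^k-\Lambda^*).
$$
The extreme eigenvalues $a=\lambda_1(E)$ and $b=\lambda_{Md}(E)$ satisfy $a^2+b^2\le\|E\|^2\le2e_k\le2\tau^2$, so $|a|+|b|\le2\tau$. The matrix $MP-T$ has $d$ eigenvalues equal to $M$, and the rest are at most $-\tau$. By Weyl's inequality,
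$$
\alpha_k\ge M+a,\qquad \beta_k\le b-\tau\le(\sqrt2-1)\tau. \tag{9}
$$
Therefore
$$
c_k\ge2M\tau+\tau a-Mb\ge M(2\tau-|a|-|b|)\ge0.
$$
Now (8) gives $e_{k+1}\le e_k\le\tau^2$. By induction, (9) and $c_k\ge0$ hold for all $k$.

In both cases $e_k$ is nonincreasing. Hence $(H^k,\Lambda^k)$ is bounded, and both terms on the right of (8) tend to zero. Consider any subsequence along which $(H^k,\Lambda^k,Q_k)$ converges, say to $(H,\Lambda,Q)$. Along it $G^{k+1}\to H$ as well, so $H$ lies in both of the closed sets $\Omega$ and $\Theta$. By Proposition 1(a), $H/M$ is a projector, so $\alpha_k\to M$. Also, $Q_kG^{k+1}=G^{k+1}$ gives $QH=H$, so $H=MQ$.

Along the same subsequence $\limsup\beta_k<\tau$. This follows from $\beta_k\le\alpha_k$ if $\tau>M$, and from (9) otherwise. Thus $\liminf c_k>0$. Since $c_k\|Q_k-P\|^2\to0$, we obtain $Q=P$, that is, $H=G^*$.

In the limit, the last relation in (7) becomes $(C+\Lambda)G^*=0$. By the last two updates, $\rho^{-1}\Lambda^{k+1}$ has the form $Z-\Pi_\Theta(Z)$, which is block diagonal. So $\Lambda$ is block diagonal, and Theorem 1 gives $\Lambda=\Lambda^*$.

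The bounded sequence $(H^k,\Lambda^k,Q_k)$ thus has the single limit point $(G^*,\Lambda^*,P)$, and so converges to it. Since $G^{k+1}-H^k\to0$, also $G^k\to G^*$. ∎

By (5), convergence from every initialization holds in particular when $\rho<\lambda(1-\|W\|/\eta_1)/M$. For clean data we obtain the following statement, whose part (b) is [14, Theorem 4].

**Theorem 3.** *Suppose $C=C_0$. Then $(H^k,\Lambda^k)\to(G_0,0)$ in each of the following cases:*

(a) *$\rho<\lambda/M$, with $H^0$ and $\Lambda^0$ arbitrary;*

(b) *$\Lambda^0=0$ and $\rho\le\lambda/(\|H^0\|+M\sqrt d)$.*

*Proof.* Here $G^*=G_0$, $\Lambda^*=0$ and $\sigma=\lambda$, so (a) is immediate from Theorem 2. In case (b), $\|H^0-G_0\|\le\|H^0\|+M\sqrt d\le\lambda/\rho$, so (3) holds. ∎

## 3 Conclusion

The convergence of REG-ADMM at low noise follows from the single inequality (8). A comparison with convex ADMM requires the discarded eigenvalues to be nonpositive, that is, $\beta_k\le0$. For the error to be nonincreasing, (8) asks only that $M\beta_k\le\tau\alpha_k$. This holds throughout the neighborhood of Singh and Chaudhury, and it holds everywhere once $\rho<\sigma/M$.

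## 4 Appendix

### 4.1 Proof of Proposition 1

(a) The elements of $\Omega$ are the matrices $O^\top O$ with $O\in\mathbb R^{d\times Md}$. Such a matrix lies in $\Theta$ exactly when each square block satisfies $O_i^\top O_i=I_d$. In that case $OO^\top=\sum_iO_iO_i^\top=MI_d$, so $O^\top O/M$ is a projector.

(b) All three expressions equal $d-\langle P,Q\rangle$. ∎

### 4.2 Proof of Lemma 1

Write $G=G^{k+1}$, $A=A^k$, and
$$
X=G-G^*,\qquad U=H^k-G^*,\qquad V=\rho^{-1}(\Lambda^k-\Lambda^*).
$$
With $Z=G+\rho^{-1}\Lambda^k$, the last two updates read $H^{k+1}=\Pi_\Theta(Z)$ and $\rho^{-1}\Lambda^{k+1}=Z-\Pi_\Theta(Z)$. Hence
$$
X+V=(H^{k+1}-G^*)+\rho^{-1}(\Lambda^{k+1}-\Lambda^*).
$$
The first summand has zero diagonal blocks and the second is block diagonal, so $e_{k+1}=\|X+V\|^2$. As $e_k=\|U\|^2+\|V\|^2$, expanding gives
$$
e_k-e_{k+1}=\|X-U\|^2+2\langle X,U-V-X\rangle.
$$
Here $X-U=G-H^k$ and $U-V-X=(A-G)+T$. We know that $(A-G)G=0$, $TG^*=0$ and $T\succeq\tau(I-P)$. Together with (7) and Proposition 1(b), these give
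$$
\begin{aligned}
\langle G-G^*,(A-G)+T\rangle
&=\langle G,T\rangle-M\langle P,A-G\rangle\\
&\ge\tau\alpha_k\langle Q_k,I-P\rangle-M\beta_k\langle P,I-Q_k\rangle\\
&=\tfrac12(\tau\alpha_k-M\beta_k)\|Q_k-P\|^2.
\end{aligned}
$$
This proves (8). ∎
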